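\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,fullpage}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\def\bE{\mathbb E}\def\bP{\mathbb P}\def\bR{\mathbb R}
\def\cP{\mathcal P}\def\cE{\mathcal E}\def\cN{\mathcal N}\def\cT{\mathcal T}
\def\sx{\mathsf x}\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\kl}{kl}\DeclareMathOperator{\sign}{sign}

\title{Minimax convergence rates for adaptive importance samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive importance samplers use evaluations of a target density to search a parametric family for a good proposal. If the best member of the family is at $\chi^2$-divergence $\rho^\star-1$ from the target, it yields a mean squared error (MSE) of order $\rho^\star/n$ from $n$ evaluations. Known guarantees recover this rate by also controlling the weights of the other members. We determine the rate that follows from $\rho^\star$ itself. For Gaussian proposals on $\bR^d$, and an initial proposal with a fixed overlap with the target, the minimax MSE over all algorithms is
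\[
\big(1-\kappa+\kappa\, n^{2/d}\big)^{-d/2},\qquad \kappa=1-\sqrt{1-(\rho^\star)^{-2}},
\]
for every $n$ and every $d\ge2$, up to an arbitrarily small change in $\kappa$ and dimension-free constants. Until the budget is exponential in $d$, the rate is therefore $n^{-\kappa+o(1)}$: the mismatch between the target and the family changes the \emph{exponent}. An explicit sampler with one adaptation step attains this rate, even when $n\ll d$. If the best Gaussian has weights bounded by $r$, the exponent is $\min(1,2/r^2)$. For general exponential families, we characterise the minimax MSE, up to a factor of order $d_\theta\log n$ with $d_\theta$ the number of parameters, by the success probability of a decoding problem.
\end{abstract}

\section{Introduction}
Adaptive importance sampling (AIS) estimates expectations under a target $\pi$ by weighting samples from a proposal, which is itself learnt from evaluations of the target \citep{bugallo}. A proposal $q$ gives an MSE of at most $4\rho(\pi,q)/n$ for test functions bounded by one, where $\rho(\pi,q)=\int\pi^2/q$ \citep{agapiou}. The natural benchmark for AIS is thus $\rho^\star/n$, where $\rho^\star$ is the infimum of $\rho(\pi,q)$ over the proposal family.

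Several results show that this benchmark can be approached. \citet{ryu} and \citet{portier} prove central limit theorems with the variance of the limiting proposal. \citet{am} minimise $\rho$ over an exponential family by stochastic gradient descent and obtain bounds that are explicit in the numbers of iterations and samples. They conclude that a mismatch between the target and the family costs a constant factor and leaves the rate unchanged. \citet{akyildiz} extends this analysis to non-convex problems. The constants in these bounds depend on the weights under proposals other than the best one, including the initial proposal. Yet adaptation is needed precisely when those weights behave badly. This leaves a basic question open: \emph{if the family contains a good proposal, how well can one integrate without knowing which it is?}

Earlier complexity results address different problems. For a given proposal, the sample size is characterised by \citet{cd} and \citet{block}. \citet{mathe} show that simple Monte Carlo is optimal for densities of bounded ratio, and \citet{cerou} find worst-case optimal fixed proposals for convex classes of targets. \citet{geffner} and \citet{bengal} exhibit obstacles to minimising and to estimating the variance of the weights. These do not settle the question, since an algorithm need do neither. \citet{vence} finds the dimension-free cost of sampling from log-Lipschitz tilts of a known Gaussian. We assume no smoothness, and the relevant Gaussian is unknown.

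In this work we answer the question for Gaussian proposals, for every budget and dimension (Theorem~\ref{thm:main}). In high dimension the minimax MSE is $n^{-\kappa+o(1)}$ with $\kappa=1-\sqrt{1-(\rho^\star)^{-2}}$. For instance, if the best Gaussian has an effective sample size of $80\%$, so that $\rho^\star=5/4$, the best achievable rate is $n^{-2/5+o(1)}$. The lower bound covers every method based on evaluating the target, including Markov chain and sequential Monte Carlo. The matching sampler does not minimise $\rho$. It finds a bounded number of directions in which the target looks non-Gaussian and widens the proposal along them. We also find the exponent under higher moments of the optimal weights (Theorem~\ref{thm:moments}) and treat general exponential families (Theorem~\ref{thm:general}).

Section~\ref{sec:back} states the problem, Section~\ref{sec:alg} describes the samplers, and Section~\ref{sec:analysis} presents the rates. Section~\ref{sec:conc} discusses their scope. Most proofs are in the appendix.

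\subsection*{Notation}
Measures and their densities share a symbol, and $(\varphi,\pi)=\int\varphi\,\mathrm d\pi$. The unnormalised target is $\Pi=Z_\pi\pi$. We write $\gamma_D$ for the standard Gaussian on $\bR^D$ and $\gamma=\gamma_d$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. Test functions satisfy $\|\varphi\|_\infty\le1$. The positive constants $c,C$ may change between occurrences. They never depend on the budget, the dimension, $\pi$ or $\varphi$.

\section{Background}\label{sec:back}
\subsection{Importance sampling}
Given $N$ independent samples $x^{(i)}$ from a proposal $\nu$, the self-normalised importance sampling (SNIS) estimate of $(\varphi,\pi)$ is the average of the $\varphi(x^{(i)})$ with weights proportional to $\Pi(x^{(i)})/\nu(x^{(i)})$. We set it to zero if all weights vanish. Let $\hat I_\nu^N$ be the median of three independent SNIS estimates. The next bound only requires $\nu$ to cover most of a good proposal $q$. It uses a standard truncation argument, as in \citet{cd} and \citet{block}.

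\begin{lem}\label{lem:is}
Let $\pi,q,\nu$ be probability densities on a measure space, with $\rho(\pi,q)<\infty$ and $\nu>0$ wherever $q>0$. Put $w=\pi/\nu$. For every $[0,1]$-valued function $h$ and every $M>0$,
\begin{align}
\bE\big[(\hat I^N_\nu-(\varphi,\pi))^2\big]&\le12\Big(2(h,\pi)+\sqrt{((1-h)^2w^2,\nu)/N}\Big)^2,\label{eq:isa}\\
\bE\big[(\hat I^N_\nu-(\varphi,\pi))^2\big]&\le60\,\rho(\pi,q)\Big(\frac MN+\int(q-M\nu)_+\Big).\label{eq:isb}
\end{align}
\end{lem}
\begin{proof} See Appendix~\ref{app:is}. \end{proof}

For $g\in(0,1)$, let $J_g(q,\nu)$ be the norm of $q/\nu$ in $L^{1/(1-g)}(\nu)$. If $J\ge J_g(q,\nu)$ and $M=JN^{1-g}$, the H\"older and Markov inequalities give, for all sets $B$,
\begin{equation}\label{eq:J}
q(B)\le J\nu(B)^g,\qquad \int(q-M\nu)_+\le JN^{-g}=\frac MN .
\end{equation}

\subsection{The minimax error of adaptation}
An \emph{algorithm with budget $n$} is given $\varphi$, evaluates $\Pi$ at no more than $n$ points, and returns an estimate $\hat I$. Each point may depend on all earlier replies and on internal randomness. For a class $\cP$ of targets, define
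\[
\cE_n(\cP)=\sup_{\|\varphi\|_\infty\le1}\ \inf_{\text{algorithms}}\ \sup_{\pi\in\cP,\ Z_\pi>0}\bE\big[(\hat I-(\varphi,\pi))^2\big].
\]
Our lower bounds hold even when $Z_\pi=1$ is known. Our samplers choose their points and weights without reference to $\varphi$.

\subsection{AIS with Gaussian proposals}
After an affine change of variables, the initial proposal is $\gamma$. For $r>1$ and $a\in(0,1)$, let
\[
\cP_d(r,a)=\Big\{\pi:\ \rho(\pi,q)\le r\text{ for some Gaussian density }q\text{ on }\bR^d,\quad\int\min(\pi,\gamma)\ge a\Big\}.
\]
The overlap condition allows $\rho(\pi,\gamma)=\infty$. Some condition of this kind is necessary (Remark~\ref{rem:rounds}).

More generally, let $p\in[2,\infty]$ and $\alpha=1-1/p$. The class $\cP^p_d(r,a)$ is defined by replacing $\rho(\pi,q)\le r$ with $\|\pi/q\|_{L^p(q)}\le r^\alpha$, so that $\cP^2_d=\cP_d$. By H\"older's inequality, such a pair satisfies
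\begin{equation}\label{eq:holder}
(\psi,\pi)\le\big(r\,(\psi^{1/\alpha},q)\big)^\alpha\qquad\text{for all }\psi\ge0 .
\end{equation}
Let $\kappa(p,r)$ be the solution in $(0,1)$ of
\begin{equation}\label{eq:kappa}
\kappa\,\big(p-(p-1)\kappa\big)^{1/(p-1)}=r^{-2},
\end{equation}
with $\kappa(\infty,r)=r^{-2}$. The left side increases from $0$ to $1$, so the solution is unique and decreases in $r$. In particular, $\kappa(2,r)=1-\sqrt{1-r^{-2}}$. A Gaussian integral shows that \eqref{eq:kappa} says $\|\gamma_1/q\|_{L^p(q)}=r^\alpha$ for $q=\cN(0,1/\kappa)$.

For $K\ge1$, call $\cN(\mu,\Sigma)$ \emph{$K$-regular} if $|\mu|\le K$, $\|\Sigma-I\|_F\le K$ and $K^{-1}I\preceq\Sigma\preceq KI$.

\begin{lem}\label{lem:reg}
If $q$ is Gaussian, $\rho(\pi,q)\le r$ and $\int\min(\pi,\gamma)\ge a$, then $q$ is $K$-regular for some $K$ depending only on $r$ and $a$.
\end{lem}
\begin{proof} See Appendix~\ref{app:reg}. \end{proof}

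Write $\kl(g,\kappa)=g\log\frac g\kappa+(1-g)\log\frac{1-g}{1-\kappa}$.

\begin{lem}\label{lem:norm}
Let $0<\kappa_2<\kappa_1\le1$, and let $S=I+(s-1)P$, where $s\ge1$ and $P$ is an orthogonal projector of rank at most $k$. Let $q=\cN(\mu,\Sigma)$ be $K$-regular on $\bR^d$, with $\Sigma\preceq S/\kappa_1$. Then, for all $g\in[\kappa_2,1)$,
\[
\log J_g\big(q,\cN(0,(g/\kappa_2)S)\big)\le\frac d2\kl(g,\kappa_2)+C\sqrt d\,\frac{g-\kappa_2}{1-\kappa_2}+C,
\]
where $C$ depends only on $K,k,s,\kappa_1,\kappa_2$.
\end{lem}
\begin{proof} See Appendix~\ref{app:norm}. \end{proof}

The choice $S=I$, $\kappa_1=1/K$, $g=\kappa_2=1/(2K)$ shows that every $K$-regular $q$ satisfies
\begin{equation}\label{eq:ui}
J_{1/(2K)}(q,\gamma)\le C_K,\qquad\text{hence}\qquad q(B)\le C_K\,\gamma(B)^{1/(2K)}.
\end{equation}

\section{Algorithms}\label{sec:alg}
Lemmas~\ref{lem:is} and~\ref{lem:norm} show that we need not find the good Gaussian $\cN(\mu,\Sigma)$. It is enough to find a low-rank inflation $S$ of the identity such that $\Sigma\preceq S/\kappa_1$, with $\kappa_1$ as large as possible. The tuning constants $L,k,s,C_0,\kappa_2$ below are fixed in Appendix~\ref{app:upper}. None depends on $n$ or $d$.

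\subsection{Clipping and inflation}
Let $W=\Pi/\gamma$. To \emph{clip with $m$ samples}, draw $m$ points from $\gamma$, let $\hat Z$ be the $\lceil am/4\rceil$-th largest value of $W$ among them, and define
\[
F(x)=\min\big\{1,\ W(x)/(L\hat Z)\big\},
\]
with $F=0$ if $\hat Z=0$. Algorithm~\ref{alg:inflate} then estimates the directions along which a smoothed version of $F$ varies.

\begin{algorithm}[ht]
\caption{$\mathsf{Inflate}(F,m)$, for $F:\bR^D\to[0,1]$}\label{alg:inflate}
\begin{algorithmic}[1]
\State Draw independent $U_i,Y_i,Y_i'\sim\gamma_D$ for $i=1,\dots,m$.
\State Compute $\displaystyle \hat H=\frac1{2m}\sum_{i=1}^mF\Big(\frac{U_i+Y_i}{\sqrt2}\Big)F\Big(\frac{U_i+Y'_i}{\sqrt2}\Big)\big(Y_iY_i'^\top+Y_i'Y_i^\top\big)$.
\State Let $P$ project onto eigenvectors for the $\min(k,D)$ largest eigenvalues of $\hat H$.
\State Return $S=I+(s-1)P$.
\end{algorithmic}
\end{algorithm}

Dimension reduction through second moments of gradients is well established \citep{zahm}, as are low-rank covariance updates in importance sampling \citep{elmasri}. The use of Gaussian smoothing to extract directions from values of a rough function follows \citet{dmn}.

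\subsection{A sampler for budgets above the dimension}
When $n$ exceeds a constant multiple of $d$, a single Gaussian proposal suffices. Algorithm~\ref{alg:two} multiplies $S$ by a scalar $v$, which is close to one unless $n$ is exponential in $d$.

\begin{algorithm}[ht]
\caption{Inflated AIS}\label{alg:two}
\begin{algorithmic}[1]
\State Set $N=\lfloor n/6\rfloor$. Clip with $N$ samples and compute $S=\mathsf{Inflate}(F,N)$.
\State Set $\nu=\cN(0,vS)$, where $1/v=\kappa_2+(1-\kappa_2)N^{-2/d}$.
\State Return $\hat I_\nu^N$.
\end{algorithmic}
\end{algorithm}

\subsection{A sampler for arbitrary dimension}
When $n\ll d$, the matrix $\hat H$ is too noisy to use. Algorithm~\ref{alg:free} instead generates each sample within its own random subspace of polylogarithmic dimension and adapts there.

\begin{algorithm}[ht]
\caption{Inflated AIS on random subspaces}\label{alg:free}
\begin{algorithmic}[1]
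\State Set $D=\lceil(\log n)^5\rceil$, $m=\lceil C_0D\rceil$ and $N=\lfloor n/(12m+6)\rfloor$. Clip with $\lfloor n/2\rfloor$ samples.
\For{$i=1,\dots,3N$, independently}
\State Draw $G\in\bR^{d\times D}$ with independent $\cN(0,1)$ entries, and put $\sx(\xi)=G\xi/|\xi|$.
\State Compute $S=\mathsf{Inflate}(F\circ\sx,m)$ and draw $\xi\sim\nu_S=\cN(0,S)$.
\State Record the sample $\sx(\xi)$ with weight $W(\sx(\xi))\,\gamma_D(\xi)/\nu_S(\xi)$.
\EndFor
\State Return the median of the self-normalised estimates from three groups of $N$ samples.
\end{algorithmic}
\end{algorithm}

Both samplers use at most $n$ evaluations and run in time polynomial in $n$ and $d$. All points except the final $3N$ can be drawn before any value of $\Pi$ is seen. The evaluations therefore take place in two rounds.

\section{Analysis}\label{sec:analysis}
\subsection{Convergence rate with Gaussian proposals}
Our lower bounds use a classical hiding argument \citep{bakhvalov,mathe}.

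\begin{lem}\label{lem:hide}
Let $u$ be a random index and let $B_u$ be sets with $\bP(x\in B_u)\le1/(2n)$ for every $x$. Suppose that $\pi_u^+,\pi_u^-\in\cP$ agree outside $B_u$ with a function $\pi_0$ that does not depend on $u$. If $(\varphi,\pi_u^+)-(\varphi,\pi_u^-)=2\eps$ for a fixed $\varphi$ and all $u$, then $\cE_n(\cP)\ge\eps^2/2$.
\end{lem}
\begin{proof}
Run the algorithm with the replies $\pi_0(x)$. With probability at least $1/2$, none of its points lies in $B_u$. On this event the runs on $\pi_u^+$ and $\pi^-_u$ coincide with this run, so their two squared errors average at least $\eps^2$.
\end{proof}

We apply it to targets that equal a multiple of $\gamma$ outside a narrow cone around a random direction. A Gaussian with variance just below $1/\kappa$ in that direction is still a good proposal for $\gamma$. It gives mass about $n^{-\kappa}$ to a cone of $\gamma$-mass $1/n$, so the target can hide mass about $n^{-\kappa/2}$ there.

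The next lemma shows that nothing worse can happen. Outside a subspace of bounded dimension, which Algorithm~\ref{alg:inflate} finds, no good proposal has variance much above $1/\kappa$.

\begin{lem}\label{lem:inflate}
Let $p\in[2,\infty]$, $r>1$ and $0<\kappa_1<\kappa(p,r)$. There is $\eta\in(0,1)$ such that, for all $K,L_1\ge1$, there are $k,s,C_0\ge1$ and $c_0>0$ with the following property in every dimension $D$. Let $q=\cN(\mu,\Sigma)$ be $K$-regular on $\bR^D$. Suppose that $F:\bR^D\to[0,1]$ and $t\in(0,L_1]$ satisfy
\begin{equation}\label{eq:hyp}
t(F,\gamma_D)\ge1-\eta,\qquad t(F\psi,\gamma_D)\le\big(r(\psi^{1/\alpha},q)\big)^\alpha+\eta\quad\text{for all }\psi:\bR^D\to[0,1].
\end{equation}
If $m\ge C_0D$, then $S=\mathsf{Inflate}(F,m)$ satisfies $\Sigma\preceq S/\kappa_1$ with probability at least $1-2e^{-c_0m}$.
\end{lem}
\begin{proof} See Appendix~\ref{app:inflate}. \end{proof}

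Define
\[
\Psi_\kappa(n,d)=\big(1-\kappa+\kappa n^{2/d}\big)^{-d/2}=\frac1n\big(\kappa+(1-\kappa)n^{-2/d}\big)^{-d/2}.
\]
The second form shows that $n\Psi_\kappa(n,d)$ increases from $1$ to $\kappa^{-d/2}$ as $n$ grows. Hoeffding's lemma and Jensen's inequality for a Bernoulli variable of mean $\kappa$ give
\begin{equation}\label{eq:psi}
n^{-\kappa}e^{-(\log n)^2/(4d)}\le\Psi_\kappa(n,d)\le n^{-\kappa}.
\end{equation}
Our main result is the following.

\begin{thm}\label{thm:main}
Let $r>1$, $a\in(0,1)$, $\kappa=1-\sqrt{1-r^{-2}}$ and $0<\delta<\min(\kappa,1-\kappa)$. There are constants $c,C$, depending only on $r,a,\delta$, such that for all $n\ge1$ and $d\ge2$,
\[
c\,\Psi_{\kappa+\delta}(n,d)\ \le\ \cE_n\big(\cP_d(r,a)\big)\ \le\ C\,\Psi_{\kappa-\delta}(n,d).
\]
In particular, $\cE_n(\cP_d(r,a))=n^{-\kappa+o(1)}$ whenever $n\to\infty$ and $\log n=o(d)$.

The lower bound holds for the single test function $\varphi(x)=\sign(x_1)$. For a constant $C_1=C_1(r,a,\delta)$, the upper bound is attained by Algorithm~\ref{alg:two} if $n\ge C_1d$, and by Algorithm~\ref{alg:free} if $C_1\le n<C_1d$.
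\end{thm}
\begin{proof} See Appendices~\ref{app:lower}--\ref{app:free}. \end{proof}

The rate $1/n$ thus returns only at budgets exponential in $d$. Its constant is then exponential in $d$ as well, whereas a user who knew the best proposal would have the constant $4r$.

\begin{rem}
No algorithm can reliably minimise $\rho$ over this class, although $\rho$ is convex in the natural parameter. Suppose that an algorithm with budget $n$ returns a proposal, and let $\hat\nu$ be its output on the replies $\pi_0$. In the construction of Appendix~\ref{app:lower}, with probability at least $1/4$ the run misses $B_u$ and $\hat\nu(B_u)\le2/n$. It then returns the same $\hat\nu$ on $\pi_u^+$, and
\[
\rho(\pi_u^+,\hat\nu)\ge\pi_u^+(B_u)^2/\hat\nu(B_u)\ge c\,n\Psi_{\kappa+\delta}(n,d).
\]
The same bound holds for $\rho(\pi_u^+,\gamma)$. There is therefore no conflict with \citet{am}, whose constants are not uniform over these targets. $\square$
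\end{rem}

\begin{rem}\label{rem:rounds}
Two rounds of evaluations suffice, and one does not in general. If all points are chosen in advance, $\pi_0$ in Lemma~\ref{lem:hide} may depend on $u$. We can then replace $\gamma$ by $q_u$ in \eqref{eq:hard}, with a smaller constant in $\eps$, for any $\kappa'$ such that $\cN(0,1/\kappa')$ and $\gamma_1$ have overlap above $a$. The best exponent of a one-round method thus tends to zero with $a$, while $\kappa$ does not depend on $a$.

Without an overlap condition there is no convergence at all. To see this, apply Lemma~\ref{lem:hide} with $\pi_0=0$ to disjoint translates of $\gamma$ conditioned on a ball of mass $1/r$. $\square$
\end{rem}

\subsection{Convergence rate under higher moments}
One might hope that stronger control of the optimal weights restores the Monte Carlo rate. It does so only below a threshold.

\begin{thm}\label{thm:moments}
Fix $p\in(2,\infty]$, $r>1$ and $a\in(0,1)$, and put $\beta_p=2(1-1/p)\,\kappa(p,r)$. If $n,d\to\infty$ with $\log n=o(d)$ and $d=o(n)$, then
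\[
\cE_n\big(\cP_d^p(r,a)\big)=n^{-\min(1,\beta_p)+o(1)}.
\]
If $\beta_p>1$, the error lies between $c/n$ and $C/n$ in this regime.
\end{thm}
\begin{proof} See Appendix~\ref{app:moments}. \end{proof}

\begin{rem}
For $p=\infty$ the assumption is $\pi\le rq$ and the exponent is $\min(1,2/r^2)$, with a transition at $r=\sqrt2$. For $p=4$ the transition occurs when the bound on the fourth moment of the optimal weights reaches $3\sqrt3/4$. $\square$
\end{rem}

\subsection{Convergence rate with general exponential families}
Let $q_\theta(x)=\exp(\theta^\top T(x)-A(\theta))h_0(x)$ be densities on $\bR^d$, with $\theta$ in an arbitrary set $\Theta\subseteq\bR^{d_\theta}$. Let $\cP(r)$ consist of the targets with $\rho(\pi,q_\theta)\le r$ for some $\theta\in\Theta$. Our only assumption concerns the family.

\begin{assumption}\label{ass:kl}
There is a known initial proposal $q_0$ with $\mathrm{KL}(q_\theta\|q_0)\le K$ for all $\theta\in\Theta$.
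\end{assumption}

Call $\theta_1,\dots,\theta_m$ \emph{$r$-compatible} if some probability density $\pi_0$ satisfies $\rho(\pi_0,q_{\theta_i})\le r$ for all $i$. Define
\[
\Lambda_m(r)=\sup\Big\{\frac1m\int\max_{i\le m}q_{\theta_i}:\ \theta_1,\dots,\theta_m\in\Theta\text{ are $r$-compatible}\Big\}\ \ge\ \frac1m .
\]
The quantity in braces is the best probability of recovering a uniform index $i$ from one draw of $q_{\theta_i}$. Equivalently, $m\Lambda_m(r)$ is a local, finite version of the integral $\int\sup_\theta q_\theta$ of \citet{shtarkov}.

\begin{thm}\label{thm:general}
Let $1\le r_-<r<r_+$. For every $n\ge1$,
\[
\cE_n(\cP(r))\ge\tfrac1{10}\min\big(1,\sqrt r-\sqrt{r_-}\big)^2\,\Lambda_n(r_-).
\]
Under Assumption~\ref{ass:kl} there is $C=C(K,r,r_+)$ such that
\[
\cE_n(\cP(r))\le184\,r\,\Lambda_m(r_+)\qquad\text{whenever } n\ge Cd_\theta\,m\log(2m).
\]
\end{thm}
\begin{proof} See Appendix~\ref{app:general}. \end{proof}

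\begin{rem}
Since $m\Lambda_m$ is non-decreasing in $m$, the two bounds differ by a factor $O(d_\theta\log n)$ and an arbitrarily small change of $r$. Adaptation is therefore costly when many proposals are good for one target and yet have distinguishable tails. We do not claim that the sampler behind this upper bound is computationally efficient. $\square$
\end{rem}

\section{Conclusions}\label{sec:conc}
We have determined how much the existence of a good Gaussian proposal is worth to a user who has to find it. In high dimension, its $\chi^2$-divergence from the target sets the exponent of the minimax rate. One adaptation step attains this exponent in every dimension, and further iterations cannot improve it. The optimal samplers aim to cover all proposals that are consistent with the pilot evaluations, and Theorem~\ref{thm:general} extends this principle to exponential families.

These are worst-case results. The hard targets have a small, remote component, and better rates may hold under shape constraints such as log-concavity. Our constants have not been optimised and grow rapidly as $\delta$ or $a$ tends to zero. Their sharp dependence on these parameters remains open, as does an efficient sampler for Theorem~\ref{thm:general}.

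\appendix
\section{Appendix}
We use the following facts from \citet{vershynin}, in which $c$ is an absolute constant.
\begin{itemize}
\item[(F1)] There is a set of at most $9^D$ unit vectors in $\bR^D$ over which $\max_u|u^\top Bu|\ge\|B\|/2$ for every symmetric $B$.
\item[(F2)] (Bernstein.) Consider $m$ i.i.d.\ variables, each dominated in modulus by a product of two standard normal variables. Their average deviates from its mean by more than $\tau\in(0,1]$ with probability at most $2e^{-cm\tau^2}$.
\item[(F3)] (Hanson--Wright.) For a standard Gaussian vector $X$ and symmetric $B$,
\[
\bP(|X^\top BX-\tr B|>\tau)\le2\exp\big(-c\min\{\tau^2/\|B\|_F^2,\ \tau/\|B\|\}\big).
\]
\item[(F4)] A $j\times D$ standard Gaussian matrix has norm above $\sqrt j+\sqrt D+\tau$ with probability at most $2e^{-c\tau^2}$.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:is}}\label{app:is}
Let $\Delta$ be the expression squared in \eqref{eq:isa}, and put $\bar w(\psi)=N^{-1}\sum_i(w\psi)(x^{(i)})$. Split $w=hw+(1-h)w$, and bound the deviation of the first part in $L^1$ and that of the second in $L^2$. This gives $\bE|\bar w(\psi)-(\psi,\pi)|\le\Delta$ whenever $|\psi|\le1$.

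An SNIS estimate $I_1$ satisfies $|I_1|\le1$ and $I_1\bar w(1)=\bar w(\varphi)$. Its error is thus
\[
e_1=\bar w(\varphi)-(\varphi,\pi)+I_1\big(1-\bar w(1)\big),
\]
and $\bE|e_1|\le2\Delta$. At least two of the three errors are as large in modulus as their median. The squared median is therefore at most $\sum_{i<j}|e_i||e_j|$, and independence gives \eqref{eq:isa}.

Now take $h=(1-M\nu/q)_+$ on $\{q>0\}$. Then $(h,\pi)^2\le\rho(\pi,q)(h^2,q)\le\rho(\pi,q)\int(q-M\nu)_+$. Since $(1-h)^2\le M\nu/q$, we also have $((1-h)^2w^2,\nu)\le M\rho(\pi,q)$. The inequality $(2\sqrt x+\sqrt y)^2\le5(x+y)$ yields \eqref{eq:isb}. $\square$

\subsection{Proof of Lemma~\ref{lem:reg}}\label{app:reg}
We have $\min(\pi,\gamma)\le\pi^{2/3}\gamma^{1/3}=(\pi^2/q)^{1/3}(\sqrt{q\gamma})^{2/3}$. H\"older's inequality gives $a\le r^{1/3}(\int\sqrt{q\gamma})^{2/3}$. If $q=\cN(\mu,\Sigma)$ and $\Sigma$ has eigenvalues $\lambda_i$, this reads
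\[
-\log\int\sqrt{q\gamma}=\frac14\mu^\top(I+\Sigma)^{-1}\mu+\frac12\sum_i\log\frac{1+\lambda_i}{2\sqrt{\lambda_i}}\le\frac12\log\frac r{a^3}.
\]
Each logarithm in the sum is non-negative and diverges as $\lambda_i$ tends to $0$ or $\infty$. Hence all $\lambda_i$ lie in a compact subset of $(0,\infty)$ determined by $r$ and $a$. On that set the logarithm is at least $c(\lambda_i-1)^2$. This bounds $\|\Sigma-I\|_F$, and the first term then bounds $|\mu|$. $\square$

\subsection{Proof of Lemma~\ref{lem:norm}}\label{app:norm}
The map $x\mapsto S^{-1/2}x$ preserves $J_g$. It sends $q$ to an $s(K+\sqrt k)$-regular Gaussian, because $\|S^{-1/2}\Sigma S^{-1/2}-I\|_F\le\|\Sigma-S\|_F\le K+s\sqrt k$. After enlarging $K$, we may therefore assume $S=I$.

In an eigenbasis of $\Sigma$, Gaussian integration gives
\[
2\log J_g=\sum_{i=1}^d\Big[\kl(g,\kappa_2)+\Xi(\lambda_i)+\frac{\mu_i^2}{\kappa_2^{-1}-\lambda_i}\Big],\qquad
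\Xi(\lambda)=-g\log\lambda-(1-g)\log\frac{1-\kappa_2\lambda}{1-\kappa_2}.
\]
The interval $[1/K,1/\kappa_1]$ contains $1$ and every $\lambda_i$. On it, $\kappa_2^{-1}-\lambda\ge\kappa_2^{-1}-\kappa_1^{-1}>0$, and $\Xi''\le C$ uniformly in $g$. Moreover, $\Xi(1)=0$ and $\Xi'(1)=-(g-\kappa_2)/(1-\kappa_2)$. The claim follows from Taylor's theorem and the bounds $\sum|\lambda_i-1|\le K\sqrt d$, $\sum(\lambda_i-1)^2\le K^2$ and $|\mu|\le K$. $\square$

\subsection{Proof of Lemma~\ref{lem:inflate}}\label{app:inflate}
\emph{Step 1: choice of $\eta$.} Write $\kappa=\kappa(p,r)$. Choose $\sigma>1/\kappa$ and $\eps>0$ with $(1+\eps)\sigma\le1/\kappa_1$. For $b>0$, the function
\[
\Delta(z)=(1+b)^{-1/2}-r^\alpha(1+bz/\alpha)^{-\alpha/2}
\]
is strictly increasing on $z\ge0$. If $p<\infty$, take $b=(p-1)(1-\kappa)$. Then $1+b/(\alpha\kappa)=(1+b)/\kappa$, and \eqref{eq:kappa} gives $\Delta(1/\kappa)=0$. If $p=\infty$, take $b$ so large that $1+b\sigma>r^2(1+b)$. In both cases $\Delta(\sigma)>0$, and we set $\eta=\Delta(\sigma)/4$.

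\emph{Step 2: few directions matter.} Let $U,Y\sim\gamma_D$ be independent. Put $X=(U+Y)/\sqrt2$ and $\Gamma(U)=\bE[F(X)Y\mid U]$. By conditional independence,
\[
H:=\bE\hat H=\bE\big[\Gamma(U)\Gamma(U)^\top\big].
\]
Since $|u^\top\Gamma|\le\bE|u^\top Y|\le1$ for every unit $u$, we have $|\Gamma|\le1$ and $\tr H\le1$. If $D>k$, the $(k+1)$-th largest eigenvalue of $H$ is thus at most $1/k$.

By (F1) and (F2), $\bP(\|\hat H-H\|>1/k)\le2\cdot9^De^{-cm/k^2}$. For $m\ge C_0D$ this is at most $2e^{-c_0m}$, with $C_0,c_0$ depending on $k$. Outside this event, Weyl's inequality gives
\begin{equation}\label{eq:smallH}
u^\top Hu\le3/k\qquad\text{for every unit $u$ with }Pu=0.
\end{equation}

\emph{Step 3: the other marginals are nearly Gaussian.} Fix such a $u$, and let $\chi(\omega)=\bE[F(X)e^{i\omega u^\top X}]$. We use a differential equation for $\chi$, as in \citet{tikhomirov}. The vector $X'=(U-Y)/\sqrt2$ is standard Gaussian and independent of $X$, with $\sqrt2U=X+X'$ and $\sqrt2Y=X-X'$. Integrating out $X'$ gives
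\begin{align*}
\sqrt2\,\bE\big[e^{i\sqrt2\omega u^\top U}u^\top\Gamma(U)\big]
&=e^{-\omega^2/2}\,\bE\big[F(X)e^{i\omega u^\top X}(u^\top X-i\omega)\big]\\
&=-ie^{-\omega^2/2}\big(\chi'(\omega)+\omega\chi(\omega)\big).
\end{align*}
By \eqref{eq:smallH}, the left side has modulus at most $\sqrt{6/k}$. Hence $|(e^{\omega^2/2}\chi)'|\le e^{\omega^2}\sqrt{6/k}$, and
\[
|\chi(\omega)-\chi(0)e^{-\omega^2/2}|\le\min\big\{2,\ |\omega|e^{\omega^2/2}\sqrt{6/k}\big\}.
\]
By dominated convergence, we can choose $k=k(b,\eta,L_1)$ so that the right side has mean at most $\eta/L_1$ under $\omega\sim\cN(0,b)$. Put $\psi(x)=e^{-b(u^\top x)^2/2}$. Averaging over $\omega$ and using the first part of \eqref{eq:hyp}, we obtain
\[
t(F\psi,\gamma_D)\ge t(F,\gamma_D)(1+b)^{-1/2}-\eta\ge(1+b)^{-1/2}-2\eta .
\]

\emph{Step 4: the bound on $\Sigma$.} Whatever the mean of $q$, we have $(\psi^{1/\alpha},q)\le(1+b\,u^\top\Sigma u/\alpha)^{-1/2}$. The second part of \eqref{eq:hyp} now gives $\Delta(u^\top\Sigma u)\le3\eta<\Delta(\sigma)$, so $u^\top\Sigma u\le\sigma$. With $s=(1+1/\eps)K$, every $x\in\bR^D$ satisfies
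\[
x^\top\Sigma x\le(1+1/\eps)K|Px|^2+(1+\eps)\sigma|x-Px|^2\le x^\top Sx/\kappa_1.\qquad\square
\]

\subsection{Proof of Theorem~\ref{thm:main}: lower bound}\label{app:lower}
We treat all $p\in[2,\infty]$ at once, with $\kappa=\kappa(p,r)$. Put $\kappa'=\kappa+\delta/2$ and $\kappa''=\kappa+\delta<1$. For $u$ uniform on the unit sphere, define
\[
q_u=\cN\big(0,I+(1/\kappa'-1)uu^\top\big),\qquad
B_u=\big\{x:(u^\top x)^2>y\,(|x|^2-(u^\top x)^2)\big\},
\]
where $y=(2n)^{2/(d-1)}-1$. By \eqref{eq:kappa}, $\|\gamma/q_u\|_{L^p(q_u)}=(r')^\alpha$ for a constant $r'<r$.

Let $\zeta\sim\cN(0,1)$ and $V\sim\chi^2_{d-1}$ be independent. For all $z\ge0$ we have $\bP(\zeta^2>z)\le e^{-z/2}$ and $\bP(\zeta^2>\kappa'z)\ge ce^{-\kappa''z/2}$. The origin is never in $B_u$. For $x\ne0$, rotation invariance gives
\[
\bP(x\in B_u)=\bP(\zeta^2>yV)\le(1+y)^{-(d-1)/2}=\frac1{2n}.
\]
The two halves $B_u^\pm=B_u\cap\{\pm x_1>0\}$ have the same $q_u$-mass, namely
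\[
\tau=\tfrac12\bP(\zeta^2>\kappa'yV)\ge c(1+\kappa''y)^{-(d-1)/2}=c\,\Psi_{\kappa''}(2n,d-1).
\]
The second form of $\Psi$ gives
\[
2n\Psi_{\kappa''}(2n,d-1)\ge\big(\kappa''+(1-\kappa'')n^{-2/d}\big)^{-(d-1)/2}\ge\sqrt{\kappa''}\,n\Psi_{\kappa''}(n,d),
\]
so $\tau\ge c\,\Psi_{\kappa''}(n,d)$. Define
\begin{equation}\label{eq:hard}
\pi_u^\pm=(1-\eps)\gamma+\frac\eps\tau\,q_u\mathbf 1_{B_u^\pm},\qquad\eps=\min\{1-a,\ r^\alpha-(r')^\alpha\}\,\tau^\alpha .
\end{equation}
These densities have overlap at least $1-\eps\ge a$ with $\gamma$. By the triangle inequality, $\|\pi_u^\pm/q_u\|_{L^p(q_u)}\le(r')^\alpha+\eps\tau^{-\alpha}\le r^\alpha$. For $\varphi=\sign(x_1)$ we have $(\varphi,\pi_u^\pm)=\pm\eps$. Lemma~\ref{lem:hide} gives
\begin{equation}\label{eq:lowerp}
\cE_n\big(\cP^p_d(r,a)\big)\ge c\,\Psi_{\kappa+\delta}(n,d)^{2\alpha},
\end{equation}
which is the claim when $p=2$. $\square$

\subsection{Proof of Theorem~\ref{thm:main}: upper bound for $n\ge C_1d$}\label{app:upper}
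Put $\kappa_j=\kappa-j\delta/3$ for $j=1,2,3$. Let $q=\cN(\mu,\Sigma)$ satisfy $\rho(\pi,q)\le r$. It is $K$-regular by Lemma~\ref{lem:reg}. Take $\eta$ from Lemma~\ref{lem:inflate} with $p=2$.

\emph{Clipping.} Let $f=\pi/\gamma$ and $t=L\hat Z/Z_\pi$, so that $tF=\min(f,t)$. The overlap condition gives $\gamma(f\ge a/2)\ge a/2$, and Markov's inequality gives $\gamma(f>8/a)\le a/8$. By Hoeffding's inequality, clipping with $m$ samples yields
\begin{equation}\label{eq:clip}
aL/2\le t\le L_1:=8L/a
\end{equation}
with probability at least $1-2e^{-a^2m/32}$. By \eqref{eq:holder}, \eqref{eq:ui} and $\gamma(f>t)\le1/t$,
\[
1-t(F,\gamma)\le\pi(f>t)\le Ct^{-1/(4K)}.
\]
Choose $L\ge1$ so that \eqref{eq:clip} implies $t(F,\gamma)\ge1-\eta/2$. Then take $k,s,C_0,c_0$ from Lemma~\ref{lem:inflate} with this $L_1$ and with regularity constant $6K^3$. These constants serve both algorithms.

\emph{The error of Algorithm~\ref{alg:two}.} Since $tF\le f$, condition \eqref{eq:hyp} follows from \eqref{eq:holder} on the event \eqref{eq:clip}. If $n\ge C_1d$ with $C_1$ large, then $N\ge C_0d$, and $\Sigma\preceq S/\kappa_1$ with probability at least $1-Ce^{-cn}$. We condition on such an $S$.

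Put $y=\kappa_2(N^{2/d}-1)$, $z=y/(1+y)$ and $g=\kappa_2v=\kappa_2N^{2/d}/(1+y)$. Then $1-g=(1-\kappa_2)/(1+y)$, and so
\[
\frac{g-\kappa_2}{1-\kappa_2}=z,\qquad\frac d2\kl(g,\kappa_2)=g\log N-\frac d2\log(1+y).
\]
By \eqref{eq:isb}, \eqref{eq:J} and Lemma~\ref{lem:norm}, the conditional MSE is at most
\[
120\,r\,J_g(q,\nu)N^{-g}\le C\,\Psi_{\kappa_2}(N,d)\,e^{C\sqrt d\,z}.
\]
Write $\kappa_3=(1-\eps)\kappa_2$. Since $0\le z<1$, we have $C\sqrt d\,z\le\eps dz/2+C^2/(2\eps)$. Moreover,
\[
\Psi_{\kappa_2}(N,d)\,e^{\eps dz/2}\le\Psi_{\kappa_2}(N,d)(1-\eps z)^{-d/2}=\Psi_{\kappa_3}(N,d)\le\frac nN\,\Psi_{\kappa_3}(n,d).
\]
The conditional MSE is therefore at most $C\Psi_{\kappa_3}(n,d)$. The squared error never exceeds $4$, so the exceptional event contributes at most $Ce^{-cn}\le C/n\le C\Psi_{\kappa_3}(n,d)$. $\square$

\subsection{Proof of Theorem~\ref{thm:main}: upper bound for $n<C_1d$}\label{app:free}
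In this range \eqref{eq:psi} gives $\Psi_{\kappa_3}(n,d)\ge cn^{-\kappa_3}$, and bounded $n$ is covered by $\cE_n\le1$. It thus suffices to show that Algorithm~\ref{alg:free} has MSE at most $Cn^{-\kappa_3}$ for large $n$, uniformly in $d$. We may take $D$ to exceed any given constant. As above, we condition on $F$ and assume \eqref{eq:clip}.

Let $\bP$ be the law of $(G,S,\xi)$ when $(G,S)$ is generated as in the algorithm and $\xi\sim\gamma_D$ independently. Under $\bP$, the point $x=\sx(\xi)$ has law $\gamma$. Put $\ell=q/\gamma$. Then
\[
\bar\pi=f(x),\qquad\bar q=\ell(x),\qquad\bar\nu=\nu_S(\xi)/\gamma_D(\xi)
\]
are probability densities with respect to $\bP$, and $\rho(\bar\pi,\bar q)=\rho(\pi,q)\le r$. The algorithm returns $\hat I^N_{\bar\nu}$ for the target $\bar\pi$, under which $x\sim\pi$. It remains to bound the right side of \eqref{eq:isb}.

Call an event \emph{negligible} if its $\bP$-probability is at most $Ce^{-cD^{1/4}}$. By \eqref{eq:ui}, H\"older's inequality and $D\ge(\log n)^5$, a negligible event has $\bar q$-mass at most $C/n$.

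\emph{Step 1: $q$ induces a regular Gaussian on $\bR^D$.} Put $R=I-\Sigma^{-1}$, $b=\Sigma^{-1}\mu$ and $Q(x)=x^\top Rx-\tr R$. Then $\ell(x)=c_q\exp(Q(x)/2+b^\top x)$ for some number $c_q>0$. We have $\|R\|_F\le K^2$, $|b|\le K^2$ and $R\preceq(1-1/K)I$. Define
\[
\tilde R=\big(G^\top RG-(\tr R)I_D\big)/D,\qquad\tilde b=G^\top b/\sqrt D .
\]
We claim that, outside a negligible event,
\begin{equation}\label{eq:proj}
|\tilde b|\le2K^2,\qquad\|\tilde R\|_F\le3K^2,\qquad\tilde R\preceq\big(1-1/(2K)\big)I .
\end{equation}
The first bound holds because $|\tilde b|^2$ is distributed as $|b|^2\chi_D^2/D$.

For the second, let $G_1,\dots,G_D$ be the columns of $G$. By (F3) and a union bound, outside a negligible event we have, for all $j$,
\[
|Q(G_j)|\le\sqrt D,\qquad\sum_{i\ne j}(G_i^\top RG_j)^2\le2D|RG_j|^2,\qquad\sum_{i=1}^D|RG_i|^2\le2DK^4 .
\]
Here the middle sum is $|RG_j|^2\chi^2_{D-1}$ given $G_j$. These bounds imply $\|\tilde R\|_F^2\le1+4K^4$.

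For the third, split $R=R_1+R_2$, where $R_1$ carries the eigenvalues of modulus above some $\eps>0$. Split $\tilde R=\tilde R_1+\tilde R_2$ accordingly. For a unit $u\in\bR^D$, we have $Du^\top\tilde R_2u=(Gu)^\top R_2(Gu)-\tr R_2$ with $Gu\sim\gamma$. By (F1) and (F3),
\[
\bP\big(\|\tilde R_2\|>1/(4K)\big)\le2\cdot9^D\exp\big(-c\min\{D^2/K^6,\ D/(K\eps)\}\big)
\]
with an absolute $c$. This is negligible for a small enough $\eps=\eps(K)$. The projector $P_1$ onto the range of $R_1$ has rank $j\le K^4/\eps^2$. We have $R_1\preceq(1-1/K)P_1$ and $|\tr R_1|\le\sqrt jK^2$. By (F4), $\|P_1G\|\le\sqrt D+\sqrt j+D^{1/4}$ outside a negligible event. Hence $\tilde R_1\preceq(1-3/(4K))I$ for large $D$, which proves \eqref{eq:proj}.

Under \eqref{eq:proj}, we can write
\[
c_q\exp\big(\xi^\top\tilde R\xi/2+\tilde b^\top\xi\big)=c_G\,\tilde\ell(\xi),\qquad\tilde\ell=\tilde q/\gamma_D ,
\]
where $c_G>0$ and $\tilde q=\cN(\tilde\Sigma\tilde b,\tilde\Sigma)$ with $\tilde\Sigma=(I-\tilde R)^{-1}$. This Gaussian is $6K^3$-regular. Let
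\[
\cT=\Big\{\big||\xi|^2/D-1\big|\le D^{-1/3},\quad|Q(x)|+|b^\top x|\le D^{1/4}\Big\}.
\]
By (F3) and the Gaussian tail bound, $\cT^c$ is negligible. By Markov's inequality, $\bP(\cT^c\mid G)\le1/D$ outside a negligible set of matrices $G$. Since $\xi^\top\tilde R\xi=(|\xi|^2/D)\,Q(x)$ and $\tilde b^\top\xi=(|\xi|/\sqrt D)\,b^\top x$,
\begin{equation}\label{eq:close}
\big|\log\ell(x)-\log\big(c_G\tilde\ell(\xi)\big)\big|\le D^{-1/12}\qquad\text{on }\cT .
\end{equation}

\emph{Step 2: $F\circ\sx$ and $\tilde q$ satisfy \eqref{eq:hyp}.} Let $h:\bR^d\to[0,B]$ be fixed. Then $(h\circ\sx,\gamma_D)$ is the average of $D^{-1}\sum_jh(GOe_j)$ over a Haar orthogonal matrix $O$, where $e_j$ are the coordinate vectors. For each $O$, the vectors $GOe_j$ are independent with law $\gamma$. Jensen's inequality and Hoeffding's lemma bound the moment generating function, and we obtain
\begin{equation}\label{eq:sample}
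\bP\big(|(h\circ\sx,\gamma_D)-(h,\gamma)|>\zeta\big)\le2e^{-2D\zeta^2/B^2}.
\end{equation}
Fix a small constant $\zeta\le\min(\eta/2,1/10)$. By \eqref{eq:ui}, there is a constant $L_2\ge L_1^2/\zeta$ such that $(\min(\tilde\ell,L_2/2),\gamma_D)\ge1-\zeta$ for every $6K^3$-regular $\tilde q$. Put $\ell_0=\min(\ell,L_2)$.

The bounded functions $tF$, $\ell_0$ and $t^2F^2/(\ell_0+\zeta)$ have $\gamma$-means at least $1-\eta/2$, at most $1$, and at most $r+L_1^2/L_2$, respectively. By \eqref{eq:sample}, outside a negligible event,
\[
t(F\circ\sx,\gamma_D)\ge1-\eta,\qquad(\ell_0\circ\sx,\gamma_D)\le1+\zeta,\qquad\Big(\frac{t^2F^2}{\ell_0+\zeta}\circ\sx,\gamma_D\Big)\le r+2\zeta .
\]
The first inequality is the first part of \eqref{eq:hyp}. Let $D$ be so large that $\exp(D^{-1/12})\le1+\zeta$ and $L_2/D\le\zeta$. The second inequality and \eqref{eq:close} give
\[
\min(c_G,2)(1-\zeta)\le\big(\min(c_G\tilde\ell,L_2),\gamma_D\big)\le(1+\zeta)^2+\zeta,
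\]
so $c_G\le1+5\zeta$. For any $\psi:\bR^D\to[0,1]$, the third inequality, Cauchy--Schwarz and \eqref{eq:close} give
\begin{align*}
t^2\big((F\circ\sx)\psi,\gamma_D\big)^2&\le(r+2\zeta)\big((\ell_0\circ\sx+\zeta)\psi^2,\gamma_D\big)\\
&\le(r+2\zeta)\big[(1+\zeta)(1+5\zeta)(\psi^2,\tilde q)+2\zeta\big].
\end{align*}
If $\zeta=\zeta(r,\eta)$ is small enough, this is at most $r(\psi^2,\tilde q)+\eta^2$. This proves the second part of \eqref{eq:hyp}.

\emph{Step 3: conclusion.} Apply Lemma~\ref{lem:inflate} conditionally on $G$. Outside a negligible event, $\tilde\Sigma\preceq S/\kappa_1$. Lemma~\ref{lem:norm} with $g=\kappa_2$ then gives $J_{\kappa_2}(\tilde q,\nu_S)\le J$ for a constant $J$.

Let $E$ be the event that $\cT$ holds and $(G,S)$ avoids all the exceptional sets above. Its complement is negligible, and $\bar q\le2\tilde\ell(\xi)$ on $E$. Put $M=JN^{1-\kappa_2}$. Integrating first over $\xi$ and using \eqref{eq:J}, we obtain
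\[
\int(\bar q-2M\bar\nu)_+\,\mathrm d\bP\le\bar q(E^c)+2JN^{-\kappa_2}\le CN^{-\kappa_2}.
\]
By \eqref{eq:isb}, the MSE is at most $CN^{-\kappa_2}$. Since $N\ge cn/(\log n)^5$, this is at most $Cn^{-\kappa_3}$. $\square$

\subsection{Proof of Theorem~\ref{thm:moments}}\label{app:moments}
\emph{Lower bound.} By \eqref{eq:lowerp} and \eqref{eq:psi}, the error is at least $n^{-\beta_p-o(1)}$. It is also at least $c/n$. To see this, partition $\bR^d$ into $2n$ centred spherical shells $B_j$ of equal $\gamma$-mass. Let $\varphi=\sign(x_1)$ and $\eps=\min(1-a,r^\alpha-1)$. For independent uniform signs $\sigma_j$, the density
\[
\pi_\sigma=\Big(1+\eps\varphi\sum_j\sigma_j\mathbf 1_{B_j}\Big)\gamma
\]
belongs to the class, with $q=\gamma$, and $(\varphi,\pi_\sigma)=\eps\sum_j\sigma_j/(2n)$. Given the replies to any algorithm, at least $n$ signs remain independent and uniform. The MSE is thus at least $\eps^2/(4n)$.

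\emph{Upper bound.} Fix $0<\kappa_2<\kappa_1<\kappa(p,r)$ and run Algorithm~\ref{alg:two} with $v=1$. We have $\rho(\pi,q)\le r^2$, so Lemma~\ref{lem:reg} and the clipping step of Appendix~\ref{app:upper} apply with $r^2$ in place of $r$. We take $\eta$ and the tuning constants from Lemma~\ref{lem:inflate} for the present $p$ and $r$. Condition \eqref{eq:hyp} follows from \eqref{eq:holder}. By Lemmas~\ref{lem:inflate} and~\ref{lem:norm}, $J_{\kappa_2}(q,\nu)\le C$ with probability at least $1-Ce^{-cn}$, provided that $n\ge C_1d$.

On this event, \eqref{eq:holder} and \eqref{eq:J} give $\pi(B)\le C\nu(B)^{\alpha\kappa_2}$ for all $B$. For $w=\pi/\nu$ and $B=\{w>z\}$ we also have $z\nu(B)\le\pi(B)$. Hence $\nu(w>z)\le Cz^{-1/(1-\alpha\kappa_2)}$. It follows that $(w^b,\nu)\le C$ for any fixed $b\in(1,2]$ with $1-1/b<\alpha\kappa_2$.

Inequality \eqref{eq:isa} with $h=\mathbf 1\{w>N^{1/b}\}$ bounds the MSE by $CN^{-2(1-1/b)}$. If $\beta_p>1$, we can take $b=2$. Otherwise, $2(1-1/b)$ can be made arbitrarily close to $\beta_p$. $\square$

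\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}
\emph{Lower bound.} Let $\theta_1,\dots,\theta_n$ be $r_-$-compatible through $\pi_0$, and put $\lambda=n^{-1}\int\max_iq_{\theta_i}$. Partition the space into sets $E_i$ on which $q_{\theta_i}$ attains the maximum. Within $E_i$, choose as many disjoint cells of $q_{\theta_i}$-mass $\tau=\lambda/5$ as possible. As the measures have no atoms, there are at least $n\lambda/\tau-n=4n$ cells in total.

Arrange $4n$ of them into pairs $B_u^\pm$, $u=1,\dots,2n$. Let $\varphi=\pm1$ on $B_u^\pm$ and $\varphi=0$ elsewhere. For a cell $B_u^\pm\subseteq E_i$, put
\[
\pi_u^\pm=(1-\eps)\pi_0+\frac\eps\tau\,q_{\theta_i}\mathbf 1_{B_u^\pm},\qquad\eps=\min\big(1,\sqrt r-\sqrt{r_-}\big)\sqrt\tau .
\]
Then $\rho(\pi_u^\pm,q_{\theta_i})^{1/2}\le\sqrt{r_-}+\eps/\sqrt\tau\le\sqrt r$. Apply Lemma~\ref{lem:hide} with $u$ uniform and $B_u=B_u^+\cup B_u^-$, and take the supremum over $\lambda$.

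\emph{Upper bound.} Let $\rho(\pi,q_{\theta^\star})\le r$. Data processing gives $q_\theta(B)\log(1/q_0(B))\le K+1$. By Cauchy--Schwarz,
\[
\pi(B)\le\omega(q_0(B)),\qquad\omega(z)=\sqrt{r(K+1)/\log(1/z)}.
\]
For $\eta\in(0,1/2)$, put
\[
\Phi(z)=\frac{(1+\eta)z+\eta}{1-\eta},\qquad r_1=\Phi\Big(\frac r{(1-\eta)^2}\Big)+\eta,\qquad r_2=\Phi(r_1).
\]
Choose $\eta$ so that $r_2(1+\eta)^2/(1-\eta)^2\le r_+$. Then choose $L\ge2r_2$ so that $\omega(r_2/L)\le\eta$.

\emph{Step 1: the normalising constant.} Consider an average of $b$ independent values of $\pi/q_0$ under $q_0$. Truncation at $\sqrt b$ shows that its mean absolute deviation from $1$ is at most $2\omega(b^{-1/2})+b^{-1/4}$. This is at most $\eta/4$ for a constant $b$. Let $\hat Z$ be a median of $\lceil8\log(2m)\rceil$ independent such averages of $\Pi/q_0$. By the Markov and Hoeffding inequalities, $|\hat Z/Z_\pi-1|\le\eta$ with probability at least $1-1/(2m)$. We condition on such a $\hat Z$.

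\emph{Step 2: the plausible proposals.} Define
\[
g_\theta=\min\Big\{\frac{\Pi^2}{\hat Z^2q_0q_\theta},\ Lm\Big\},
\]
with $g_\theta=0$ where $\Pi h_0=0$. For $0<z<Lm$, the condition $g_\theta(x)>z$ compares $\theta^\top T(x)-A(\theta)$ with a fixed function of $(x,z)$. Hence the class $\{g_\theta\}$ has pseudo-dimension at most $d_\theta+1$.

We use the following bound of \citet{haussler}. Consider a suitably measurable class of $[0,B]$-valued functions, $B\ge2$, with pseudo-dimension at most $V\ge1$. A sample of size $C\eta^{-2}B\,(V\log(B/\eta)+\log(1/\beta))$, with $C$ absolute, ensures that with probability at least $1-\beta$ all empirical means $\hat g$ and true means $\bar g$ satisfy
\[
|\hat g-\bar g|\le\eta(\hat g+\bar g+1).
\]
Thus $Cd_\theta m\log(2m)$ fresh samples from $q_0$ give $\hat g_\theta\le\Phi(\bar g_\theta)$ and $\bar g_\theta\le\Phi(\hat g_\theta)$ for all $\theta$, with probability at least $1-1/(2m)$. On this event, the set $\hat\Theta=\{\theta\in\Theta:\hat g_\theta<r_1\}$ contains $\theta^\star$, since $\bar g_{\theta^\star}\le r/(1-\eta)^2$. Moreover, $\bar g_\theta\le r_2$ on $\hat\Theta$.

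Any $\theta_1,\dots,\theta_m\in\hat\Theta$ are then $r_+$-compatible. Indeed, the set $E=\bigcup_i\{g_{\theta_i}=Lm\}$ has $q_0(E)\le r_2/L$, so $\pi(E)\le\eta$. For every $i$, the density $\pi_0=\pi(\cdot\mid E^c)$ satisfies
\[
\rho(\pi_0,q_{\theta_i})\le\frac{(\hat Z/Z_\pi)^2\,\bar g_{\theta_i}}{(1-\eta)^2}\le r_+ .
\]

\emph{Step 3: a covering proposal.} We use a greedy construction, like the one that \citet{barman} analyse for channel coding. Let $f_0=0$. For $j=1,\dots,m$, choose $\theta_j\in\hat\Theta$ for which $\int(q_{\theta_j}-f_{j-1})_+$ is at least half its supremum over $\hat\Theta$, and put $f_j=\max(f_{j-1},q_{\theta_j})$. All suprema and choices can be restricted to a countable dense subset of $\{(\theta,A(\theta)):\theta\in\Theta\}$, which ensures measurability.

Let $M=\int f_m$ and $\nu=f_m/M$. Step 2 gives $M\le m\Lambda_m(r_+)$. Each greedy step adds at least $\frac12\int(q_{\theta^\star}-f_m)_+$ to the integral, so
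\[
\int(q_{\theta^\star}-M\nu)_+\le2M/m .
\]
By \eqref{eq:isb}, $\hat I_\nu^m$ has conditional MSE at most $180\,r\Lambda_m(r_+)$, and it uses $3m$ further evaluations. If $\hat Z=0$ or $\hat\Theta$ is empty, we return zero. The failures in Steps 1 and 2 contribute at most $4/m\le4\Lambda_m(r_+)$ to the MSE. $\square$

\begin{thebibliography}{99}\small
\bibitem[Agapiou et al.(2017)]{agapiou} S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso and A. M. Stuart. Importance sampling: intrinsic dimension and computational cost. \emph{Statistical Science}, 32:405--431, 2017.
\bibitem[Akyildiz(2022)]{akyildiz} \"O. D. Akyildiz. Global convergence of optimized adaptive importance samplers. arXiv:2201.00409, 2022.
\bibitem[Akyildiz and M\'iguez(2021)]{am} \"O. D. Akyildiz and J. M\'iguez. Convergence rates for optimised adaptive importance samplers. \emph{Statistics and Computing}, 31:12, 2021. arXiv:1903.12044.
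\bibitem[Bakhvalov(1959)]{bakhvalov} N. S. Bakhvalov. On the approximate calculation of multiple integrals. \emph{Vestnik MGU}, 4:3--18, 1959.
\bibitem[Barman and Fawzi(2018)]{barman} S. Barman and O. Fawzi. Algorithmic aspects of optimal channel coding. \emph{IEEE Transactions on Information Theory}, 64:1038--1045, 2018.
\bibitem[Ben Gal(2026)]{bengal} E. Ben Gal. Finite-sample lower bounds for estimating the relative variance in importance sampling. arXiv:2612.08027, 2026.
\bibitem[Block and Shetty(2026)]{block} A. Block and A. Shetty. Partition function estimation under bounded $f$-divergence. arXiv:2602.23535, 2026.
\bibitem[Bugallo et al.(2017)]{bugallo} M. F. Bugallo, V. Elvira, L. Martino, D. Luengo, J. M\'iguez and P. M. Djuri\'c. Adaptive importance sampling: the past, the present, and the future. \emph{IEEE Signal Processing Magazine}, 34(4):60--79, 2017.
\bibitem[C\'erou et al.(2022)]{cerou} F. C\'erou, P. H\'eas and M. Rousset. Entropy minimizing distributions are worst-case optimal importance proposals. arXiv:2212.04292, 2022.
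\bibitem[Chatterjee and Diaconis(2018)]{cd} S. Chatterjee and P. Diaconis. The sample size required in importance sampling. \emph{Annals of Applied Probability}, 28:1099--1135, 2018.
\bibitem[De et al.(2019)]{dmn} A. De, E. Mossel and J. Neeman. Is your function low-dimensional? In \emph{Conference on Learning Theory}, 2019.
\bibitem[El Masri et al.(2021)]{elmasri} M. El Masri, J. Morio and F. Simatos. Optimal projection to improve parametric importance sampling in high dimension. arXiv:2107.06091, 2021.
\bibitem[Geffner and Domke(2021)]{geffner} T. Geffner and J. Domke. On the difficulty of unbiased alpha divergence minimization. In \emph{International Conference on Machine Learning}, 2021.
\bibitem[Haussler(1992)]{haussler} D. Haussler. Decision theoretic generalizations of the PAC model for neural net and other learning applications. \emph{Information and Computation}, 100:78--150, 1992.
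\bibitem[Math\'e and Novak(2007)]{mathe} P. Math\'e and E. Novak. Simple Monte Carlo and the Metropolis algorithm. \emph{Journal of Complexity}, 23:673--696, 2007.
\bibitem[Portier and Delyon(2018)]{portier} F. Portier and B. Delyon. Asymptotic optimality of adaptive importance sampling. In \emph{Advances in Neural Information Processing Systems}, 2018.
\bibitem[Ryu and Boyd(2014)]{ryu} E. K. Ryu and S. P. Boyd. Adaptive importance sampling via stochastic convex programming. arXiv:1412.4845, 2014.
\bibitem[Shtarkov(1987)]{shtarkov} Y. M. Shtarkov. Universal sequential coding of single messages. \emph{Problems of Information Transmission}, 23(3), 1987.
\bibitem[Tikhomirov(1980)]{tikhomirov} A. N. Tikhomirov. On the convergence rate in the central limit theorem for weakly dependent random variables. \emph{Theory of Probability and its Applications}, 25:790--809, 1980.
\bibitem[Vence-Nogueira(2026)]{vence} R. Vence-Nogueira. The dimension-free query complexity of exact Gaussian tilting. arXiv:2612.35381, 2026.
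\bibitem[Vershynin(2018)]{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[Zahm et al.(2022)]{zahm} O. Zahm, T. Cui, K. Law, A. Spantini and Y. Marzouk. Certified dimension reduction in nonlinear Bayesian inverse problems. \emph{Mathematics of Computation}, 91:1789--1835, 2022.
\end{thebibliography}
\end{document}
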